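# Quasi-Cyclic LDPC Codes of Large Column Weight $\ell$ Can Have Linear Distance up to Circulant Size $\ell^{(1-\varepsilon)m}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A type-1 quasi-cyclic low-density parity-check (QC LDPC) code with an $m\times n$ weight matrix, $n>m$, column weights at most $\ell$ and circulant size $s$ has minimum distance at most $n\min\{s,\ell^m\}$. For every fixed design rate in $(0,1)$, every $\varepsilon>0$, all sufficiently large $\ell$, all $m\ge\ell$ and all $s$, we show that some such code has distance at least $\delta n\min\{s,\ell^{(1-\varepsilon)m}\}$. Here $\delta>0$ depends only on the rate and on $\varepsilon$. This determines, as $\ell\to\infty$, the leading constant in the largest circulant size $\Theta(N/\log N)$ of asymptotically good codes of length $N$.

## I. Introduction

This paper concerns the tradeoff between the minimum distance of a QC LDPC code and the size of its circulants. Large circulants give a short description of the parity-check matrix. Once they are too large, the distance stops growing.

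MacKay and Davey [2] bounded the distance by $(m+1)!$ for the all-one weight matrix with $m$ rows. Smarandache and Vontobel [3] extended their determinant argument to arbitrary weight matrices. Frolov and Rybin [1] gave two bounds for type-1 codes, one through the distance of the base code and one through the column weights. For $n>m$ columns of weight at most $\ell$, their Theorems 1 and 2 imply
$$
D(\mathcal C)\le\min\{ns,\,(m+1)\ell^m\}\le n\min\{s,\ell^m\}. \tag{1}
$$
They also noted the resulting necessary condition for linear distance, which in particular requires $s=O(\ell^m)$. We ask whether $\ell^m$ is the true threshold.

Two kinds of lower bounds are known. Kasai [4] showed that $(m+1)!$ is attained for a fixed all-one matrix and all sufficiently large $s$. In that limit the relative distance tends to zero. The work closest to ours is by Panteleev and Kalachev [5], who used the lifts of expander graphs from [6] to obtain good QC LDPC codes with $s=\Omega(N/\log N)$, that is, $s=2^{\Omega(m)}$. Explicit versions are given in [7]. These results settle the order of growth for a suitable constant $\ell$, but leave the base of the exponential undetermined.

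We prove that the base is $\ell^{1-o(1)}$ as $\ell\to\infty$, at every fixed design rate in $(0,1)$. More precisely, for large $\ell$ and $m\ge\ell$, the right side of (1) is attained for every $s$, up to a constant factor and the replacement of $\ell$ by $\ell^{1-\varepsilon}$ (Theorem 2).

In our codes almost every row of the weight matrix forces the support of a codeword to be dense along its own arithmetic progression, of length $\ell^{1-\varepsilon}$. Each row loses a constant factor in density. The main step (Theorem 1) is to choose the progressions so that these losses do not multiply.

Section II fixes notation and lists the tools. Section III proves the lower bound and derives its consequence for the circulant size.

## II. Preliminaries

All codes are binary and logarithms are to base 2. We write $[k]=\{0,\dots,k-1\}$ and $[L]a=\{\kappa a:\kappa\in[L]\}$. The distance from a real number $\zeta$ to the nearest integer is $\|\zeta\|$.

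A *type-1 QC code* $\mathcal C$ is the kernel of an $m\times n$ matrix $\mathbf H(x)$ over $\mathbb F_2[x]/(x^s-1)$ whose entries are monomials or zeros. Its *weight matrix* $\mathbf H^{(W)}$ has ones in the positions of the monomials. The length is $N=ns$, the *design rate* is $1-m/n$, and $D(\mathcal C)$ is the minimum Hamming weight of a non-zero codeword. For a word $(c_j(x))_{j\in[n]}$ and $t\in\mathbb Z_s$, let $\mathbf c(t)\in\mathbb F_2^n$ be the vector of coefficients of $x^t$.

We use two existence results.

**(G)** (Gallager [8].) For each $w>3$ there is $\delta_0>0$ such that, for all large $n$ divisible by $w$, some $(3n/w)\times n$ binary matrix with column weight 3 and row weight $w$ defines a code of distance at least $\delta_0n$.

**(E)** (Marcus, Spielman and Srivastava [9].) For all $k$ and all $\Delta\ge3$ there are permutations $\pi_d$ of $[k]$, $d\in[\Delta]$, such that the sum of their matrices has all non-trivial singular values at most $2\sqrt{\Delta-1}$. Hence every $f:[k]\to[0,1]$ with mean $\bar f$ satisfies
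$$
\operatorname*{avg}_{\rho\in[k]}\Big(\operatorname*{avg}_{d\in[\Delta]}f(\pi_d(\rho))-\bar f\Big)^2\le\frac1\Delta. \tag{2}
$$

For a random variable $Y$ on $\mathbb Z_s$ and a character $\chi$, let $\hat Y(\chi)$ be the mean of $\chi(Y)$. Recall that
$$
\Big|\operatorname*{avg}_{\kappa\in[L]}\exp(2\pi \mathrm i\kappa\zeta)\Big|\le\frac1{2L\|\zeta\|}. \tag{3}
$$

Random variables that are added together are always independent. With $H$ the Shannon entropy, put
$$
g_X(Y)=H(X+Y)-H(X)=I(Y;X+Y).
$$
This quantity has the following standard properties.

**(P1)** We have $0\le g_{X+Z}(Y)\le g_X(Y)\le H(Y)$ and $g_X(Z+Y)=g_X(Z)+g_{X+Z}(Y)$. In particular, $g_X$ is monotone and subadditive under sums. The middle inequality is data processing, in the form used by Kaimanovich and Vershik [10].

**(P2)** Let $\mathcal E$ be an event of probability $1-\beta>0$, with $(X,1_{\mathcal E})$ independent of $Y$. Let $X'$ be $X$ conditioned on $\mathcal E$. Then $g_X(Y)\le g_{X'}(Y)+\beta H(Y)$. If $H(Y)\le1$, then also $g_{X'}(Y)\le g_X(Y)+3\sqrt\beta$.

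Indeed, $I(Y;X+Y\mid 1_{\mathcal E})$ lies between $g_X(Y)$ and $g_X(Y)+H(1_{\mathcal E})$, and $H(1_{\mathcal E})\le2\sqrt\beta$.

**(P3)** For a parameter $Q\to\infty$, write $Z\approx Z'$ if both variables take $Q^{O(1)}$ values and their laws are at total variation distance $O(1/Q)$. Then $H(X+Z)=H(X+Z')+o(1)$, uniformly in $X$.

Indeed, under an optimal coupling the difference is at most $H(Z-Z')$, which is $O(\log Q/Q)$ by Fano's inequality.

## III. Minimum code distance

### A. Checks along a progression

We begin with a single check whose entries may have many terms. The proof uses the uniqueness property of short linear recurrences [11] and the covering argument from the maximal ergodic inequality.

**Lemma 1.** *For all $r,L\ge1$ there are $\mathbf h_0,\dots,\mathbf h_{L-1}\in\mathbb F_2^r$ with the following property. If $a\in\mathbb Z_s$ and $\mathbf y:\mathbb Z_s\to\mathbb F_2^r$ satisfies*
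$$
\sum_{\kappa\in[L]}\langle\mathbf h_\kappa,\mathbf y(t+\kappa a)\rangle=0\quad\text{for all }t, \tag{4}
$$
*then the support $S$ of $\mathbf y$ satisfies $|S+[L]a|\le40r|S|$.*

*Proof.* Call a sequence $\mathbf y_0,\dots,\mathbf y_{2L-1}$ in $\mathbb F_2^r$ *light* if one of its first $L$ terms is non-zero and, for each $j\le2L$, at most $j/(40r)$ of its first $j$ terms are non-zero. Consider its windows $V_i=(\mathbf y_i,\dots,\mathbf y_{i+L-1})$. Let $j\le L$ be maximal such that $V_0,\dots,V_{j-1}$ are linearly independent.

We claim that these $j$ windows are determined by $j$ and the first $2j$ terms, and that one of the first $j$ terms is non-zero. Both claims are clear for $j=L$. For $j<L$, the first $L+j$ terms satisfy a monic scalar recurrence of order $j$, which gives the second claim. The difference of two such sequences satisfies the product of their recurrences, which is monic of order $2j$. This gives the first claim.

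By the second claim, $j\ge40$. With $h_2$ the binary entropy, the first $2j$ terms can be chosen in at most $2^{2j(h_2(1/40)+1/40)}\le2^{j/2}$ ways. A uniformly random $\mathbf h=(\mathbf h_\kappa)$ is orthogonal to $j$ independent windows with probability $2^{-j}$. Since $\sum_{j\ge40}2^{-j/2}<1$, we can fix $\mathbf h$ so that no light sequence has all its windows orthogonal to $\mathbf h$.

Now let $t\in S-[L]a$. By (4), the sequence $\mathbf y(t),\mathbf y(t+a),\dots$ is not light. So $t$ starts a segment of at most $2L$ terms of this progression in which $S$ has density greater than $1/(40r)$.

Scan a long stretch of a progression with step $a$. Each time an uncovered point of $S-[L]a$ is met, select its segment. The selected segments are disjoint and cover all such points of the stretch. Letting the stretch grow and summing over the cosets of $\langle a\rangle$ gives $|S-[L]a|\le40r|S|$. Finally, $S+[L]a$ is a translate of $S-[L]a$. ∎

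To turn (4) into a type-1 row we need a high-rate code in which every symbol can be recovered from many disjoint sets. The next fact is known, and we recall the argument of Guo, Kopparty and Sudan [12].

**Lemma 2.** *Fix $e\ge2$ and let $q\to\infty$ through powers of two. The line–point incidence matrix of $\mathbb F_q^e$ has binary rank $o(q^e)$.*

*Proof.* We may compute the rank over $\mathbb F_q$. The monomials with exponents in $[q]$ form a basis of the functions on $\mathbb F_q^e$. For all but $o(q^e)$ of them, the $e$ exponents have a common run of $\lceil\log 2e\rceil$ zero binary digits.

Squaring a monomial function rotates the digits of its exponents. So some $2^j$-th power of such a monomial has total degree less than $q/2$, and therefore sums to zero on every line. Squaring is additive and injective, so the monomial itself sums to zero on every line. ∎

### B. Sets with small sumsets

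**Theorem 1.** *For every $\varepsilon>0$ there is $\gamma>0$ such that for every $K\ge2$ there are $\delta_1>0$ and $L_0$ with the following property. For all integers $\mu\ge L\ge L_0$ and $s\ge1$ one can choose $a_i\in\mathbb Z_s$, $i\in[\mu]$, so that every non-empty $A\subseteq\mathbb Z_s$ having subsets $A_i$ with*
$$
|A_i+[L]a_i|\le K|A|\ \text{ for all } i,\qquad \operatorname*{avg}_i|A\setminus A_i|\le\frac{\gamma}{\log K}|A| \tag{5}
$$
*satisfies $|A|\ge\delta_1\min\{s,L^{(1-\varepsilon)\mu}\}$.*

The plan is to build a random shift whose Fourier transform is small at almost every character (Lemma 3), but which adds little entropy to a uniform point of $A$ (Lemmas 4–6). These two facts are compatible only if $A$ is large.

**Constants.** It suffices to obtain the exponent $1-6\varepsilon$ when $1/\varepsilon\ge6$ is an integer. Define, in this order,
$$
\eta=\frac{\varepsilon^2}{16},\quad \gamma=10^{-5}\eta^3\varepsilon^2,\quad \beta=\frac{2\gamma}{\varepsilon\log K},\quad T=\Big\lceil\frac{8\log K}{\eta}\Big\rceil,\quad M=\frac T\varepsilon,\quad \theta=\frac{\beta^2}{3K},
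$$
$$
C=\log\frac4\theta+M\log 2K,\quad J=\Big\lceil\frac{4C}\eta\Big\rceil,\quad \Delta=J^24^J,\quad \omega=\Delta^{MT},\quad B=\Big\lceil\frac{2M\Delta}\theta\Big\rceil .
$$
Since $(M+3)\beta\le36\gamma/(\eta\varepsilon^2)$, we have
$$
\frac{\log 2K}{T}\le\frac\eta4,\qquad 6\sqrt{(M+3)\beta}\le\frac\eta4,\qquad \frac CJ\le\frac\eta4. \tag{6}
$$

For $\nu\in[BT]$ let $\psi_\nu=(1,\nu,\dots,\nu^{M\Delta-1})$. Any $M\Delta$ of these vectors are linearly independent. Fix an integer $\Lambda\ge1$ such that any $M\Delta$ of them generate a lattice containing $\Lambda\mathbb Z^{M\Delta}$.

All these constants depend only on $\varepsilon$ and $K$. Now put
$$
Q=\lfloor L^{1/(\omega+3)}\rfloor,\qquad k=\Big\lfloor\frac{\mu}{B(M+3T)}\Big\rfloor,\qquad s_0=Q^{(1-2\varepsilon)\omega BMk}.
$$
In this subsection $Q$ is large, and all $O(\cdot)$ and $o(\cdot)$ terms are uniform in $\mu$, $s$ and $A$. We have $BMk\ge(1-3\varepsilon)\mu$ and $Q^\omega\ge L^{1-\varepsilon}$, so $s_0\ge L^{(1-6\varepsilon)\mu}$.

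**Directions.** Let $\Omega=([\Delta]^M)^T$, so that $|\Omega|=\omega$. An element $\alpha\in\Omega$ is a list of $T$ vectors $\alpha_\tau\in[\Delta]^M$. Choose distinct primes $p_{b,\alpha}$ between $Q$ and $2Q$ for $b\in[B]$ and $\alpha\in\Omega$. Put
$$
P_b=\prod_\alpha p_{b,\alpha}\le L,\qquad P=\prod_bP_b.
$$

Index the standard basis of $\mathbb Z^{M\Delta}$ as $\mathbf e_{u,d}$, with $u\in[M]$ and $d\in[\Delta]$, and put
$$
\mathbf w_{b,\tau}=\sum_{\alpha\in\Omega}\frac P{p_{b,\alpha}}\sum_{u\in[M]}\mathbf e_{u,\alpha_\tau(u)},\qquad \tau\in[T]. \tag{7}
$$
Take permutations $\pi_d$ of $[k]$ from (E). Let $z_{u,j}\in\mathbb Z_s$, for $u\in[M]$ and $j\in[k]$, be elements to be chosen. For $\rho\in[k]$ define the homomorphism $\phi_\rho:\mathbb Z^{M\Delta}\to\mathbb Z_s$ by $\phi_\rho(\mathbf e_{u,d})=z_{u,\pi_d(\rho)}$. The directions $a_i$ form four families.

| Family | Index $i$ | Direction $a_i$ | Size |
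|---|---|---|---|
| main | $(b,u,j)$ | $\Lambda(P/P_b)z_{u,j}$ | $BMk$ |
| link | $(b,\tau,\rho)$ | $\Lambda\phi_\rho(\mathbf w_{b,\tau})$ | $BTk$ |
| lattice | $(\rho,\nu)$ | $P\phi_\rho(\psi_\nu)$ | $BTk$ |
| free | all remaining | to be chosen | at least $BTk$ |

**Test variables.** A *test shift* of a main index $i=(b,u,j)$ is
$$
y=\kappa(P_b/p_{b,\alpha})a_i,
$$
with $\alpha$ uniform in $\Omega$ and then $\kappa$ uniform in $[2p_{b,\alpha}]$.

For given $b$ and $u$, draw $\rho\in[k]$ and $d_0,\dots,d_{J-1}\in[\Delta]$ uniformly and independently. Then draw independent test shifts $y_h$ of the main indices $(b,u,\pi_{d_h}(\rho))$, and set
$$
Y_{b,u}=\sum_{h\in[J]}\xi_hy_h .
$$
Here and below $\xi$ and $\xi_h$ are fair bits. Also draw a uniform free index $i$ and set $Y'=\kappa a_i$, with $\kappa$ uniform in $[2^J]$.

We treat $\rho$, $d_h$, $y_h$ and $i$ as *parameters*. Entropies and Fourier transforms are computed with the parameters fixed, and $\mathbb E$ denotes the average over the parameters.

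**Lemma 3.** *The elements $z_{u,j}$ and the free directions can be chosen so that all but at most $4^J+1+s/s_0$ characters $\chi$ of $\mathbb Z_s$ satisfy*
$$
\prod_{b,u}\Big(\mathbb E|\hat Y_{b,u}(\chi)|^2\cdot\mathbb E|\hat Y'(\chi)|^2\Big)\le2^{(1-4\eta J)BM}. \tag{8}
$$

*Proof.* Choose all these elements independently and uniformly. As for random Cayley graphs [13], we bound the expected number of characters that fail. Every factor in (8) is at most 1, and fewer than $4^J$ characters have order below $2^J$.

Suppose the order of $\chi$ is at least $2^J$ and less than $\Lambda P$. For uniform $a_i$, the mean of $|\operatorname{avg}_{\kappa\in[2^J]}\chi(\kappa a_i)|^2$ is exactly $2^{-J}$. There are at least $\varepsilon L/2$ free directions. By Hoeffding's inequality, $\mathbb E|\hat Y'(\chi)|^2\le2^{1-J}$ except with probability exponentially small in $L$, and this inequality implies (8). There are at most $(\Lambda P)^2=L^{O(1)}$ such characters, so they contribute at most one expected failure.

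Now suppose the order is at least $\Lambda P$. Write $\chi(\Lambda z_{u,j})=\exp(2\pi\mathrm i\zeta_{u,j})$, and let $n_{u,j}\in\mathbb Z_P$ be the residue of $\lfloor P\zeta_{u,j}+1/2\rfloor$. The $n_{u,j}$ are independent. Since $\chi^\Lambda$ has order at least $P$, each takes any given value with probability at most $2/P$.

Call $(u,j)$ *bad* if at least $(1-\varepsilon)\omega B$ of the primes divide $n_{u,j}$. This has probability at most $2^{\omega B+1}Q^{-(1-\varepsilon)\omega B}$. So the probability that at least $(1-\varepsilon)Mk$ pairs are bad is at most
$$
2^{Mk}\big(2^{\omega B+1}Q^{-(1-\varepsilon)\omega B}\big)^{(1-\varepsilon)Mk}\le1/s_0 .
$$
It remains to prove (8) when fewer pairs are bad.

If $p=p_{b,\alpha}$ does not divide $n_{u,j}$, then $\|(P/p)\zeta_{u,j}\|\ge1/(2p)$. By (3), the average of $|1+\chi(y)|^2/4$ over the test shifts of $(b,u,j)$ with this $\alpha$ is at most $3/4$. Define
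$$
f_{b,u}(j)=1-\frac1{4\omega}\,\big|\{\alpha:p_{b,\alpha}\nmid n_{u,j}\}\big|\ \ge\ \frac34 .
$$
By (2) and the choice of $\Delta$,
$$
\mathbb E|\hat Y_{b,u}(\chi)|^2\le\operatorname*{avg}_\rho\Big(\operatorname*{avg}_df_{b,u}(\pi_d(\rho))\Big)^J\le\bar f_{b,u}^{\,J}+\frac J{\sqrt\Delta}\le2\bar f_{b,u}^{\,J}.
$$
The average of $\bar f_{b,u}$ over $b$ and $u$ is at most $1-\varepsilon^2/4\le2^{-4\eta}$. The inequality of arithmetic and geometric means now gives (8). ∎

Fix the directions as in Lemma 3. Let $A$ and $A_i$ satisfy (5), let $X$ be uniform on $A$, and put $\beta_i=|A\setminus A_i|/|A|$. Each family has at least $\varepsilon\mu/2$ members, so **the average of $\beta_i$ over each family is at most $\beta$**.

The lattice directions give a sumset bound for a whole box. It is essential that the bound does not depend on the dimension $M\Delta$.

**Lemma 4.** *There are sets $A^\rho\subseteq A$, $\rho\in[k]$, with $\operatorname{avg}_\rho|A\setminus A^\rho|\le2\beta|A|$ and*
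$$
\big|A^\rho+\Lambda P\phi_\rho([Q^{\omega+1}]^{M\Delta})\big|\le2|A|/\theta .
$$

*Proof.* Fix $\rho$. Let $V$ be the image under $\Lambda P\phi_\rho$ of a uniform point of the larger box $[Q^{\omega+2}]^{M\Delta}$. Let $V_\nu=\kappa a_{(\rho,\nu)}$, with $\kappa$ uniform in $[L]$. We claim that every character satisfies
$$
\operatorname*{avg}_\nu|\hat V_\nu(\chi)|^2\le\theta+2|\hat V(\chi)|^2. \tag{9}
$$

Write $\chi(P\phi_\rho(\mathbf x))=\exp(2\pi\mathrm i\langle\zeta,\mathbf x\rangle)$, and call $\nu$ *slow* if $\|\langle\zeta,\psi_\nu\rangle\|\le Q^{-\omega-5/2}$. If fewer than $M\Delta$ indices are slow, then (3) bounds the left side of (9) by $M\Delta/(BT)+1/Q\le\theta$. Otherwise, by the choice of $\Lambda$, each coordinate of $\Lambda\zeta$ is within $O(Q^{-\omega-5/2})$ of an integer. Then $\hat V(\chi)=1+O(Q^{-1/2})$, and (9) holds again.

Let $F(t)=\Pr(t+V-V'\in A)$, where $V'$ is a copy of $V$. Put $A^\rho=\{t\in A:F(t)\ge\theta\}$. A shift by an element of the image of the smaller box changes $F$ by $O(1/Q)$. Hence $F\ge\theta/2$ on the sumset in the statement. Since $\sum_tF(t)=|A|$, the sumset bound follows.

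Let $A'=A\setminus A^\rho$, and identify random variables with their laws in convolutions. Then
$$
\|1_{A'}*V\|_2^2\le\sum_{t\in A'}F(t)\le\theta|A|,\qquad \|1_{A'}*V_\nu\|_2^2\ge\frac{|A'\cap A_{(\rho,\nu)}|^2}{K|A|},
$$
where the second bound uses (5) and the Cauchy–Schwarz inequality. By (9) and Parseval's identity,
$$
\operatorname*{avg}_\nu|A'\cap A_{(\rho,\nu)}|^2\le3\theta K|A|^2=\beta^2|A|^2.
$$
Thus $|A'|\le(\beta+\operatorname{avg}_\nu\beta_{(\rho,\nu)})|A|$. Averaging over $\rho$ completes the proof. ∎

Next we show that smoothing by a small fraction of the primes of a main direction makes $X$ almost invariant under a typical test shift. For a main index $i=(b,u,j)$ and a divisor $q$ of $P_b$, let
$$
U_{i,q}=\kappa(P_b/q)a_i,\qquad \kappa\text{ uniform in }[qQ^{\omega+1}].
$$
For $\tau\in[T]$ and $v\in[\Delta]^M$, let $q(\tau,v)$ be the product of the primes $p_{b,\alpha}$ with $\alpha_\tau=v$.

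**Lemma 5.** *Let $i$ be a main index. For independent parameters $\tau$, $v$ and $y$, where $\tau$ and $v$ are uniform and $y$ is a test shift of $i$,*
$$
\mathbb E\,g_{X+U_{i,q(\tau,v)}}(\xi y)\le\eta/4+2\beta_i+o(1).
$$

*Proof.* We may assume $\beta_i\le1/2$. By (P2), at a cost of $\beta_i$ we may replace $X$ by $X_i$, uniform on $A_i$. Put $\Phi(q)=H(X_i+U_{i,q})$.

If $q'\mid q$, then $U_{i,q}$ has the law of $U_{i,q'}+\kappa'(P_b/q)a_i$, with $\kappa'$ uniform in $[q/q']$. Hence $\Phi(q')\le\Phi(q)$. Taking $q'=1$ and $q=P_b$, and using (P1) and (5), we get
$$
\Phi(P_b)-\Phi(1)\le\log\frac{|A_i+[L]a_i|}{|A_i|}\le\log2K. \tag{10}
$$

For $0\le\tau\le T$, let $q_\tau(\alpha)$ be the product of those $p_{b,\alpha'}$ for which $\alpha'$ agrees with $\alpha$ in its first $\tau$ entries. Let $\Phi_\tau$ be the average of $\Phi(q_\tau(\alpha))$ over $\alpha$. By (10), $\Phi_0-\Phi_T\le\log2K$.

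Fix $\tau$, $v$ and $y$, and let $\alpha$ be the element of $\Omega$ used in $y$. Obtain $\alpha^*$ from $\alpha$ by replacing $\alpha_\tau$ with $v$. Put $q=q_\tau(\alpha)$ and $q'=q_{\tau+1}(\alpha^*)$. Then $q'$ divides both $q$ and $q(\tau,v)$. Also $p_{b,\alpha}\mid q$, so $y$ is a multiple of $(P_b/q)a_i$ with coefficient less than $2q$. Hence $U_{i,q}+\xi y\approx U_{i,q}$. By (P1) and (P3),
$$
\begin{aligned}
g_{X_i+U_{i,q(\tau,v)}}(\xi y)&\le H(X_i+U_{i,q'}+\xi y)-\Phi(q')\\
&\le H(X_i+U_{i,q}+\xi y)-\Phi(q')=\Phi(q)-\Phi(q')+o(1).
\end{aligned}
$$
For fixed $\tau$, both $\alpha$ and $\alpha^*$ are uniform, so the right side has mean $\Phi_\tau-\Phi_{\tau+1}+o(1)$. The average over $\tau$ telescopes to at most $(\log2K)/T+o(1)$. Now apply (6). ∎

The link directions allow one set of $M$ progressions to supply such a smoothing for all $\Delta$ neighbours of $\rho$ at once.

**Lemma 6.** *We have $\operatorname{avg}_{b,u}\mathbb E\,g_X(Y_{b,u})\le\eta J$ and $\mathbb E\,g_X(Y')\le\eta J$.*

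*Proof.* For a free index with $\beta_i\le1/2$, (P2) and (5) give $g_X(Y')\le\log2K+\beta_iJ$. Otherwise $g_X(Y')\le J\le2\beta_iJ$. So $\mathbb E\,g_X(Y')\le C+2\beta J\le\eta J$.

For the first claim, regard $b$ and $u$ as uniform parameters. Draw further independent uniform parameters $\tau\in[T]$ and $v_{u'}\in[\Delta]$ for $u'\ne u$. Let $W$ consist of the link index $(b,\tau,\rho)$ and the $M-1$ main indices $(b,u',\pi_{v_{u'}}(\rho))$. Put
$$
Z=\Lambda P\phi_\rho(\mathbf U)+\sum_{i\in W}\kappa_ia_i,
$$
with $\mathbf U$ uniform in $[Q^{\omega+1}]^{M\Delta}$ and each $\kappa_i$ uniform in $[P_b]$.

*Step 1: the cost of $Z$.* Let $A'=A^\rho\cap\bigcap_{i\in W}A_i$ and $\beta'=1-|A'|/|A|$. By Lemma 4 and the bound on the family averages, $\mathbb E\beta'\le(M+3)\beta$.

Suppose $\beta'\le1/2$, and let $X'$ be uniform on $A'$. Subadditivity, Lemma 4 and (5) give $g_{X'}(Z)\le C$. By (P1),
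$$
g_{X'}(Y_{b,u})\le g_{X'}(Z+Y_{b,u})\le C+\sum_hg_{X'+Z}(\xi_hy_h).
$$
Apply the first part of (P2) to the left side and the second part to each summand. This gives
$$
g_X(Y_{b,u})\le C+4J\sqrt{\beta'}+\sum_hg_{X+Z}(\xi_hy_h). \tag{11}
$$
The left side is at most $J$, so (11) also holds when $\beta'>1/2$.

*Step 2: the smoothing contained in $Z$.* Renaming the $\kappa_i$, write $Z=\Lambda\phi_\rho(P\mathbf U+\mathbf V)$, where
$$
\mathbf V=\kappa\,\mathbf w_{b,\tau}+\sum_{u'\ne u}\kappa_{u'}(P/P_b)\,\mathbf e_{u',v_{u'}} .
$$
Each of the $M$ vectors here has order $P_b$ modulo $P$. So $\mathbf V \bmod P$ is uniform on the subgroup $G\subseteq\mathbb Z_P^{M\Delta}$ that they generate.

Fix $h$ and complete the vector $v$ by $v_u=d_h$. Put $i=(b,u,\pi_{d_h}(\rho))$ and $q=q(\tau,v)$.

The summands indexed by $\alpha$ in (7) have distinct prime orders modulo $P$, so each of them lies in $G$. When $\alpha_\tau=v$, we can cancel the terms with $u'\ne u$ using the other generators, and obtain $(P/p_{b,\alpha})\mathbf e_{u,d_h}\in G$. Hence $(P/q)\mathbf e_{u,d_h}\in G$.

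Let $\mathbf V'=\mathbf V+\kappa'(P/q)\mathbf e_{u,d_h}$, with $\kappa'$ uniform in $[q]$. Then $\mathbf V$ and $\mathbf V'$ have the same law modulo $P$, and their entries are $O(PQ^\omega)$. They can therefore be coupled to differ by $P$ times an integer vector with entries $O(Q^\omega)$. The box of $\mathbf U$ has side $Q^{\omega+1}$, so
$$
Z\approx Z+\kappa'(P_b/q)a_i .
$$
On the right, $\kappa'$ and the $(u,d_h)$ coordinate of $\mathbf U$ together contribute a copy of $U_{i,q}$ that is independent of the other terms. By (P3) and (P1),
$$
g_{X+Z}(\xi_hy_h)\le g_{X+U_{i,q(\tau,v)}}(\xi_hy_h)+o(1).
$$

*Step 3: averaging.* Each $\pi_d$ is a permutation, so the triple $(i,\tau,v)$ is uniform. Given this triple, $y_h$ is a test shift of $i$. Thus (11), Lemma 5, the concavity of the square root and (6) give
$$
\operatorname*{avg}_{b,u}\mathbb E\,g_X(Y_{b,u})\le C+J\Big(4\sqrt{(M+3)\beta}+\frac\eta4+2\beta+o(1)\Big)\le\eta J. \qquad∎
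$$

*Proof of Theorem 1.* Let $Y$ be the sum of all the $Y_{b,u}$ and of $BM$ copies of $Y'$, with independent parameters. By Lemma 6 and subadditivity, $\mathbb E\,g_X(Y)\le2\eta JBM$.

The numbers $\sigma(\chi)=|A|\,|\hat X(\chi)|^2/s$ sum to 1, and each is at most $|A|/s$. The collision probability of $X+Y$ is at least $2^{-H(X+Y)}$. So Parseval's identity gives
$$
2^{-g_X(Y)}\le\sum_\chi\sigma(\chi)|\hat Y(\chi)|^2 .
$$
Average over the parameters, using Jensen's inequality on the left and Lemma 3 on the right:
$$
2^{-2\eta JBM}\le\Big(4^J+1+\frac s{s_0}\Big)\frac{|A|}s+2^{(1-4\eta J)BM}.
$$
Since $\eta J\ge1$, the last term is at most half of the left side. Therefore $|A|\ge\delta_1\min\{s,s_0\}$, with $\delta_1=2^{-2\eta JBM-1}/(4^J+2)$. ∎

### C. The lower bound

**Theorem 2.** *For every $\varepsilon>0$ and $0<R<1$ there are $\delta>0$ and $\ell_0$ such that the following holds. For all integers $m\ge\ell\ge\ell_0$, $m<n\le m/(1-R)$ and $s\ge1$, there is a type-1 QC LDPC code $\mathcal C$ with circulant size $s$ and an $m\times n$ weight matrix, all of whose row and column weights are at most $\ell$, such that*
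$$
D(\mathcal C)\ge\delta\,n\min\{s,\ell^{(1-\varepsilon)m}\}. \tag{12}
$$

*Proof.* It suffices to obtain the exponent $1-5\varepsilon$ for $\varepsilon\le1/6$.

*Constants.* Put $\lambda=\lceil2/(1-R)\rceil$, $w=\lceil3\lambda/\varepsilon\rceil$ and $e=\lceil4/\varepsilon\rceil$. Take $\delta_0$ from (G) and $\gamma$ from Theorem 1. Choose $\Delta_0\ge3$ so large that, with $r=\lambda\Delta_0$ and $K=40r$,
$$
\frac1{\Delta_0\delta_0^2}\le\frac\gamma{\log K}. \tag{13}
$$
Take $\delta_1$ from Theorem 1. These constants depend only on $\varepsilon$ and $R$.

Let $q$ be the largest power of two with $q^{e+1}\le\ell$, and put $L=q^{e-3}$. Let $\mu$ be the largest multiple of $wq^e$ not exceeding $(1-2\varepsilon)m$, and put $n'=\lambda\mu$. For large $\ell$,
$$
L\ge\ell^{1-\varepsilon},\qquad \mu\ge(1-3\varepsilon)m,\qquad \mu\ge L,\qquad n'\ge n.
$$
Take the directions $a_i$ from Theorem 1 and the vectors $\mathbf h_\kappa$ from Lemma 1.

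*Construction.* We build a matrix with $n'$ columns and three groups of rows.

1. Take the constant matrix from (G). It has at most $\varepsilon\mu$ rows. It forces every non-zero $\mathbf c(t)$ to have weight at least $\delta_0n'$.

2. Partition the columns into *blocks* of size $q^e$, and identify each block with $\mathbb F_q^e$. In each block, take as constant rows a maximal independent set of incidence vectors of lines. By Lemma 2 there are at most $\varepsilon\mu$ such rows in total. They force the $c_j(x)$ to sum to zero along every line.

3. Separately, partition the columns into $\mu$ *cells* of size $\lambda$. Take $\Delta_0$ permutations $\pi_d$ of $[\mu]$ from (E). For $i\in[\mu]$, let $\Gamma_i$ list the $r$ columns of the cells $\pi_d(i)$, with repetitions allowed. Row $i$ imposes (4), with $a=a_i$, on $\mathbf y(t)=\mathbf c(t)|_{\Gamma_i}$.

Row $i$ of the third group must be written in type-1 form. Its equation is a sum of at most $rL$ terms $x^{-\kappa a_i}c_j(x)$. For each term choose a line through $j$ in the block of $j$, and remove $j$ from that line.

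These punctured lines can be chosen pairwise disjoint, one at a time. Indeed, fewer than $rLq\le q^{e-1}$ points are ever used, whereas more than $q^{e-1}$ lines pass through $j$, and they are disjoint outside $j$.

Now put the monomial $x^{-\kappa a_i}$ of each term in all columns of its punctured line. Every entry of the row is then a monomial or zero. In the presence of the second group, this row is equivalent to the required equation.

*Weights.* Each column belongs to at most $\Delta_0$ lists, so each block meets at most $\Delta_0q^e$ lists. Hence the column weights are at most $3+q^e+\Delta_0q^e\le\ell$. The row weights are at most $\max\{w,q,rLq\}\le\ell$. There are at most $(1+2\varepsilon)\mu\le m$ rows.

*Distance.* For a non-zero codeword put
$$
A=\{t:\mathbf c(t)\ne0\},\qquad A_i=\{t:\mathbf c(t)|_{\Gamma_i}\ne0\}.
$$
Lemma 1 gives the first condition in (5). For $t\in A$, the vector $\mathbf c(t)$ is non-zero on at least a $\delta_0$ fraction of the cells. By (2), it vanishes on at most a $1/(\Delta_0\delta_0^2)$ fraction of the lists. Together with (13), this gives the second condition in (5). By Theorem 1, the codeword has weight at least
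$$
\delta_0n'|A|\ge\delta_0\delta_1n\min\{s,L^{(1-\varepsilon)\mu}\}\ge\delta_0\delta_1n\min\{s,\ell^{(1-5\varepsilon)m}\}.
$$

Finally, delete $n'-n$ columns and append zero rows to reach the size $m\times n$. Neither operation decreases the distance or increases a weight. ∎

**Remark 1.** The constant $\delta$ does not depend on $\ell$, so we may take $\ell=m$. For large $m$ this gives codes of constant relative distance with $D(\mathcal C)\ge((m+1)!)^{1-\varepsilon}$. Unlike the matrices in [2] and [4], their weight matrices contain zeros.

**Remark 2.** Theorem 2 is an existence result, and the proof gives a very large $\ell_0$ and a very small $\delta$. It makes no claim about small column weights or about uniformly random circulants.

To express the result through the code length, consider sequences of type-1 codes with $N\to\infty$, column weights at most $\ell$, design rate at least $R$, and $D(\mathcal C)/N$ bounded away from zero. Let $\Sigma(\ell,R)$ be the supremum of $\limsup\,(s\log N)/N$ over all such sequences.

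**Corollary 1.** *For every $0<R<1$,*
$$
\lim_{\ell\to\infty}\frac{\Sigma(\ell,R)}{\log\ell}=1-R .
$$

*Proof.* Note that $(s\log N)/N=(\log s+\log n)/n$. In any such sequence, (1) gives $s=O(\ell^{(1-R)n})$. Hence $n\to\infty$ and $\Sigma(\ell,R)\le(1-R)\log\ell$.

Conversely, apply Theorem 2 with $(1+R)/2$ in place of $R$. Take $n=\lceil m/(1-R)\rceil$ and $s=\lfloor\ell^{(1-\varepsilon)m}\rfloor$, and let $m\to\infty$. This gives $\Sigma(\ell,R)\ge(1-\varepsilon)(1-R)\log\ell$ for all $\ell\ge\ell_0$. ∎

## IV. Conclusion

For large column weight $\ell$, the necessary condition $s=O(\ell^m)$ that follows from [1] has the right exponent at every design rate $R\in(0,1)$. Equivalently, the largest circulant size of asymptotically good type-1 QC LDPC codes is $(1-R-o(1))\,N/\log_\ell N$, where first $N\to\infty$ and then $\ell\to\infty$. We have not determined $\Sigma(\ell,R)$ for a fixed $\ell$.
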